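\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{claim}{Claim}
\renewcommand{\theclaim}{\Alph{claim}}

\title{Guaranteed satisficing and finite regret: A short proof from the minimum of a random walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning agent can often save effort by \textit{satisficing}, that is, by settling for any action that is better than an aspiration level.
Risk-sensitive satisficing ($RS$) is a value function that produces this behavior under the greedy policy.
For the $K$-armed bandit problems, Tamatsukuri and Takahashi stated that $RS$ eventually chooses only satisfactory actions, and that its regret is finite when the aspiration level separates the best action from the others.
Their derivation of the regret bound rests on approximations.
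In this paper, we prove both results from one observation: no action's value ever falls more than one step below the lowest value of the best action.
Taking expectations gives the regret bound, and only means and variances are needed.
The same argument establishes the explicit constant of the original paper and covers a variable aspiration level.
\end{abstract}

\section*{Introduction}

In reinforcement learning, making sure that an action is optimal is expensive.
Even in the $K$-armed bandit problems, a policy that performs well for all reward distributions must accept a regret that grows logarithmically with the number of trials~\cite{Lai1985}.
Satisficing~\cite{Simon1956} asks for less, namely an action whose value exceeds a given aspiration level.
The risk-sensitive satisficing ($RS$) value function~\cite{Takahashi2016} is a particularly simple implementation of this idea.

Tamatsukuri and Takahashi~\cite{TT} gave two propositions on $RS$: a guarantee of satisficing, and the finiteness of the regret under an optimal aspiration level.
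They deduce the second from the first through a normal approximation, and they point out in a footnote that this deduction is not rigorous.
Recent studies~\cite{Feng,Shinriki} still refer to their paper for the result, and we know of no other proof of it.

In this paper, we give a short and exact proof of both propositions.
First, we note that the greedy policy puts a floor under the value of every action.
Second, we bound the expected depth of this floor by Kingman's inequality~\cite{Kingman1962}, whose proof we include.
Each choice of an unsatisfactory action lowers its value by a fixed amount on average, so the expected number of such choices is bounded.
We then recover the explicit constant of~\cite{TT}, treat a variable aspiration level, and compare the proof with earlier ones.

\section*{Methods}

\subsection*{$K$-armed Bandit Problems}

There are $K\ge2$ actions $a_1,\dotsc,a_K$, numbered so that their reward probabilities satisfy $p_1\ge p_2\ge\dotsb\ge p_K$.
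The $j$-th choice of $a_i$ yields the reward $X_{i,j}\in\{0,1\}$, which has mean $p_i$ and variance $\sigma_i^2=p_i(1-p_i)$.
All the $X_{i,j}$ are independent.
We regard them as drawn in advance for every $j\ge1$ and revealed to the agent only when it receives them.
If $n_i(s)$ counts the choices of $a_i$ in the first $s$ steps, then
\begin{equation}
\mathrm{regret}(s)=\sum_{i=2}^{K}(p_1-p_i)\,E[n_i(s)].
\end{equation}

\subsection*{Risk-sensitive Satisficing ($RS$) Value Function}

Let $R\ge0$ be the aspiration level.
We call $a_i$ \textit{satisfactory} if $p_i>R$, and we assume throughout that such an action exists, i.e., $p_1>R$.
The level is \textit{optimal} if $p_2<R<p_1$.

The $RS$ value of $a_i$ is $n_i(E_i-R)$, where $E_i$ is the mean of the rewards obtained from $a_i$; an untried action has value $0$.
Equivalently, the value after $s$ steps is the position of a random walk:
\begin{equation}
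RS(a_i,s)=S_i\bigl(n_i(s)\bigr),\qquad S_i(m)=\sum_{j=1}^{m}(X_{i,j}-R).
\end{equation}
In step $s+1$, the agent chooses an action that maximizes $RS(a_i,s)$.
Ties are broken uniformly at random.
This convention is used only in the degenerate case $R=0$ of Proposition~\ref{prop:guarantee} and for the term $1/2$ in Proposition~\ref{prop:constant}.

An action is selected before its reward is revealed.
Hence, the expected change in the value of $a_i$ in any step is $p_i-R$ times the probability that $a_i$ is chosen in that step.
Summing over the steps gives Wald's identity,
\begin{equation}\label{eq:wald}
E[RS(a_i,s)]=(p_i-R)\,E[n_i(s)].
\end{equation}

\section*{Results}

\subsection*{Analysis}

Propositions~\ref{prop:guarantee} and~\ref{prop:regret} below are the two propositions of~\cite{TT}.
Both proofs use the greatest depth reached by the walk of the best action,
\begin{equation}
L=\sup_{m\ge0}\bigl(-S_1(m)\bigr)\ge0 .
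\end{equation}

\subsubsection*{Guarantee of Satisficing}

\begin{prop}[Guarantee of Satisficing]\label{prop:guarantee}
With probability $1$, there is a step after which $RS$ chooses only satisfactory actions.
In particular, the probability of choosing a satisfactory action in step $s$ tends to $1$ as $s\to\infty$.
\end{prop}

We begin with two claims, which will also give Proposition~\ref{prop:regret}.

\begin{claim}\label{claim:floor}
For all $i$ and $s$, we have $RS(a_i,s)\ge-L-R$.
\end{claim}

\begin{proof}
The value of $a_i$ starts at $0$ and changes only when $a_i$ is chosen.
At that moment, it is at least the value of $a_1$, hence at least $-L$, and the choice lowers it by at most $R$.
\end{proof}

\begin{claim}[Kingman's inequality]\label{claim:depth}
With $\mu=p_1-R>0$, we have $E[L]\le\sigma_1^2/(2\mu)$.
\end{claim}

\begin{proof}
Consider the bounded random variables
\[
L_m=\max_{0\le k\le m}\bigl(-S_1(k)\bigr),\qquad Z_m=\min_{1\le k\le m+1}S_1(k).
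\]
Splitting off the first step of the walk gives $Z_m=S_1(1)-L_m'$, where $L_m'$ is independent of $S_1(1)$ and distributed as $L_m$.
The negative part of $Z_m$ is $L_{m+1}$, and $L_{m+1}\ge L_m\ge0$.
Therefore, the positive part $Z_m^+=\max(Z_m,0)$ satisfies
\begin{align}
E[Z_m^+]&=E[S_1(1)-L_m']+E[L_{m+1}]\ \ge\ \mu,\label{eq:first}\\
E[(Z_m^+)^2]&=E[(S_1(1)-L_m')^2]-E[L_{m+1}^2]\ \le\ \mu^2+\sigma_1^2-2\mu E[L_m].\label{eq:second}
\end{align}
By Eq.~\eqref{eq:first}, $E[(Z_m^+)^2]\ge(E[Z_m^+])^2\ge\mu^2$, so Eq.~\eqref{eq:second} gives $2\mu E[L_m]\le\sigma_1^2$.
Since $L_m$ increases to $L$, the claim follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:guarantee}]
By Claim~\ref{claim:depth}, $L<\infty$ with probability $1$.
By Claim~\ref{claim:floor}, an action $a_i$ can then be chosen infinitely often only if the whole walk $S_i$ is bounded below.
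It is a standard fact that a random walk whose i.i.d.\ steps have mean at most $0$ and are not identically $0$ is unbounded below with probability $1$~\cite[Section XII.2]{Feller}.
If $R>0$, this applies to every $a_i$ with $p_i\le R$, so each of these actions is chosen only finitely often.

If $R=0$, all values are $0$ until the first reward of $1$, which has probability at least $p_1/K$ of arriving in each step.
The action that earns it is satisfactory, and from then on it is the only action with a positive value.
\end{proof}

\subsubsection*{Theoretical Analysis of Regret}

\begin{prop}[Finiteness of Regret]\label{prop:regret}
Let $p_1>p_2$ and $R=(p_1+p_2)/2$. Then, for every $s$,
\begin{equation}\label{eq:B}
\mathrm{regret}(s)\le B,\qquad\text{where}\quad B=2(K-1)\Bigl(R+\frac{\sigma_1^2}{p_1-p_2}\Bigr).
\end{equation}
In particular, $\mathrm{regret}(s)<f(s)<M$ for the increasing function $f(s)=B+1-1/(s+2)$ and its finite limit $M=B+1$.
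\end{prop}

\begin{proof}
By Eq.~\eqref{eq:wald} and the two claims, we have, for $i\ge2$,
\begin{equation}\label{eq:main}
(R-p_i)\,E[n_i(s)]=E[-RS(a_i,s)]\le R+E[L]\le R+\frac{\sigma_1^2}{2(p_1-R)}.
\end{equation}
Since $2(p_1-R)=p_1-p_2$ and $p_1-p_i\le2(R-p_i)$, summing over $i$ gives Eq.~\eqref{eq:B}.
\end{proof}

This completes the proofs of the two propositions.

\subsubsection*{The Explicit Constant}

Although Proposition 2 of~\cite{TT} asserts only that a finite bound exists, its approximate derivation ends with the particular constant
\begin{equation}\label{eq:TT}
\sum_{i=2}^{K}(p_1-p_i)\Bigl(\frac12+\frac{4\sigma_{1,i}^2}{(p_1-p_2)^2}\Bigr),\qquad\sigma_{1,i}=\max(\sigma_1,\sigma_i).
\end{equation}
This constant is a true upper bound as well.
To see this, we take into account in Eq.~\eqref{eq:main} that $a_i$ may never be tried.

\begin{prop}[Explicit Constant]\label{prop:constant}
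Let $p_2<R<p_1$ and $d=\min(p_1-R,\,R-p_2)$. Then, for all $i\ge2$ and all $s$,
\begin{equation}
E[n_i(s)]\le\frac12+\frac{\sigma_{1,i}^2}{d^2}.
\end{equation}
In particular, for $R=(p_1+p_2)/2$, the regret never exceeds the constant~\eqref{eq:TT}.
\end{prop}

\begin{proof}
Put $h=\sigma_{1,i}^2/(2d^2)$.
Claim~\ref{claim:depth} gives $E[L]/(R-p_i)\le h$.
Both $1-p_i$ and $p_1$ are at least $p_1-p_2\ge2d$, so we also have
\begin{equation}\label{eq:h}
\frac{R}{R-p_i}=1+\frac{\sigma_i^2}{(1-p_i)(R-p_i)}\le1+h,\qquad
\frac{1-R}{p_1-R}=1+\frac{\sigma_1^2}{p_1(p_1-R)}\le1+h.
\end{equation}

Let $G$ be the event that $S_1(k)>0$ for all $k\ge1$.
Since $Z_m\le1-R$, Eq.~\eqref{eq:first} gives $p_1-R\le(1-R)P(Z_m>0)$.
The events $\{Z_m>0\}$ decrease to $G$, so $P(G)\ge1/(1+h)$.

Let $F$ be the event that $a_i$ is not chosen while $a_1$ is still untried.
Until one of these two actions is chosen, both have value $0$ and none of their rewards has been revealed.
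Hence, $P(F)\ge1/2$ by symmetry, and $F$ is independent of $G$.

On $F\cap G$, the action $a_i$ is never chosen, because the value of $a_1$ is positive from its first trial onward.
Thus, $-RS(a_i,s)=0\le L$ on $F\cap G$, and $-RS(a_i,s)\le L+R$ elsewhere by Claim~\ref{claim:floor}.
By Eq.~\eqref{eq:wald},
\[
E[n_i(s)]\le\frac{E[L]+R\bigl(1-P(F\cap G)\bigr)}{R-p_i}
\le h+(1+h)\Bigl(1-\frac{1}{2(1+h)}\Bigr)=\frac12+2h.\qedhere
\]
\end{proof}

On the way to~\eqref{eq:TT}, the derivation in~\cite{TT} also passes through an approximate expression for finite $s$.
That expression is not part of the proposition stated there, and we make no claim about it.

\subsubsection*{When the Aspiration Level $R$ is Variable}

Suppose that the values $RS(a_i,s)$ are computed with a level $R_s$, which may depend on the past and on independent randomness.
As in Supplementary Information C of~\cite{TT}, assume that $0\le R_{\min}\le R_s\le R_{\max}<p_1$ and that no $p_i$ lies in $[R_{\min},R_{\max}]$.
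We borrow from there the device of replacing the level by its extremes: we define $S_1$, and hence $L$, with $R_{\max}$, and we define $S_i$ with $R_{\min}$ for each unsatisfactory $a_i$.
Whenever such an $a_i$ is chosen in step $s+1$,
\[
S_i\bigl(n_i(s)\bigr)\ge RS(a_i,s)\ge RS(a_1,s)\ge S_1\bigl(n_1(s)\bigr)\ge-L.
\]
Therefore, Claim~\ref{claim:floor} and Eq.~\eqref{eq:wald} hold for $S_i(n_i(s))$ with $R_{\min}$ in place of $R$, and Eq.~\eqref{eq:main} becomes
\begin{equation}
(R_{\min}-p_i)\,E[n_i(s)]\le R_{\min}+\frac{\sigma_1^2}{2(p_1-R_{\max})}.
\end{equation}
The total number of unsatisfactory choices thus has a finite expectation.
This gives the guarantee of satisficing and, if $p_2<R_{\min}$, finite regret.
These are Propositions 3 and 4 of~\cite{TT}.
Both conclusions persist if the level stays in the interval only after a fixed step $s_0$, since the earlier steps lower the floor by at most $s_0R_{\min}$.

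The constant given in~\cite{TT} for $p_2<R_{\min}\le R_s\le R_{\max}<p_1$ is that of Proposition~\ref{prop:constant} with $d=\min(p_1-R_{\max},\,R_{\min}-p_2)$.
Our proof yields it if $R$ is read as $R_{\max}$ in $p_1-R$ and $1-R$ and as $R_{\min}$ elsewhere, and $S_i(n_i(s))$ replaces $RS(a_i,s)$.

\subsection*{Comparison with Other Proofs}

\subsubsection*{The Original Analysis}

The regret analysis in~\cite{TT} follows that of the tug-of-war model of Kim et al.~\cite{Kim2015}, and the random-walk form of the values comes from these works.
It estimates the probability of a wrong choice separately for each step.
To do so, it treats the random counts $n_i(s)$ as fixed, replaces $n_1(s)$ by $s$ using the guarantee of satisficing, applies the central limit theorem, and sums Gaussian tail bounds.
The obstacle to making this rigorous is that the counts depend on the rewards.

Eq.~\eqref{eq:main} avoids this obstacle, because Claim~\ref{claim:floor} holds for every sequence of rewards and $L$ does not depend on the agent's choices.
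No tail probability is estimated, and Proposition~\ref{prop:guarantee} is not used.
The bound can also be smaller.
For the example $(p_1,p_2)=(0.501,0.499)$ of~\cite{TT}, we get $B\approx251$, whereas~\eqref{eq:TT} is approximately $500$.

\subsubsection*{Existing Results and Techniques}

Finite regret from a known separating level goes back to Lai and Robbins~\cite{Lai1984}, who used sequential likelihood ratio tests.
Bubeck et al.~\cite{Bubeck2013}, Garivier et al.~\cite{Garivier2019}, and Michel et al.~\cite{Michel2023} proved finite bounds under related information by means of concentration inequalities for the mean rewards.
These results concern policies other than $RS$.

The tools that we use are classical.
Claim~\ref{claim:depth} is Kingman's bound on the mean waiting time in a queue~\cite{Kingman1962}, and its proof is his moment argument, carried out at a finite horizon so that integrability is automatic.
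Studying an index policy through the lowest value of an index is familiar from Weber's proof of the Gittins index theorem~\cite{Weber1992}.
Related arguments on level crossings appear in Keener's treatment of the two-armed bandit~\cite{Keener1985} and in analyses of greedy policies~\cite{Bayati,Zhou}.
Our contribution is to apply these ideas to $RS$, where they reduce the analysis to Eq.~\eqref{eq:main}.

\section*{Discussion}

In this paper, we derived the guarantee of satisficing and the finite regret of $RS$ from a single lower bound on the values.
The proof also explains the form of $RS$.
Because of the factor $n_i$, the negative of an action's value is its accumulated shortfall from the aspiration level.
The greedy policy never lets this shortfall exceed the worst shortfall of the best action by more than $R$, and the latter has a finite mean.

The proof of Eq.~\eqref{eq:main} uses little about the rewards.
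It remains valid for any nonnegative reward distributions with finite means, provided that the best action has a finite variance, and for any level $0\le R<p_1$.
Hence, it also bounds the satisficing regret $\sum_{i:\,p_i<R}(R-p_i)E[n_i(s)]$ studied in~\cite{Michel2023} when several actions are satisfactory.
Our argument does not address how an agent should learn a suitable aspiration level in the first place.

\end{document}
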